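\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\Delta^{\mathrm{mem}}}
\newcommand{\Deff}{\Delta^{\mathrm{eff}}}

\title{\bfseries Memory Prediction Excess from Joint Probabilities: A Short Proof of Monotonicity, Sharpness and Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\large\bfseries Abstract\end{center}
How much more often can the next state of a process be guessed correctly when its last $k$ states are known? Jiang recently studied this gain for finite-state processes under the name Memory Prediction Excess (MPE). The main results are that the gain is non-negative and nondecreasing in $k$, that it meets its upper bound exactly when the past determines the next state, and that for a Markov chain it is constant from the Markov order onward. We prove these results together in a few lines. The expected accuracy is the sum of the row maxima of a table of joint probabilities. Replacing a maximum of sums by a sum of maxima gives monotonicity, replacing a maximum by a sum gives the sharp upper bound, and saturation follows because a monotone sequence with equal endpoints is constant. These inequalities are classical. Used in this way, they make the tower property, Jensen's inequality, optimal decision rules and the calculus of conditional independence unnecessary. The same table also determines the minimal memory length and shows that every sequence of values allowed by the inequalities occurs.

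\tableofcontents

\section{INTRODUCTION}

A predictor who must name the next state of a stochastic process can be scored by the probability of being right. The value of memory is then the amount by which this probability rises when past states are revealed. Jiang \cite{jiang} calls this amount the \emph{Memory Prediction Excess} (MPE), and proves five theorems on its range, its dependence on the length of the retained history, and its behavior for Markov chains. This note concerns how little is needed to prove them.

For a general observation and target, the same gain has been studied in several fields. In the analysis of contingency tables, its normalized form is the coefficient $\lambda$ of Goodman and Kruskal \cite{gk}, which is computed from a sum of row maxima. In quantitative information flow, the two accuracies being compared are the prior and posterior vulnerabilities \cite{smith}, and their difference is the additive leakage \cite{bcp}. Prediction from a window of recent symbols, scored by the frequency of errors, was studied for individual sequences in \cite{fmg}.

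A related line of work concerns the principle that discarding information cannot improve an optimal decision. This principle underlies the comparison of experiments \cite{blackwell} and is standard for the Bayes error in classification \cite{dgl}. For the probability of a correct guess, it has been treated for partitions \cite{malacaria}, for cascades of channels \cite{es}, and as a consequence of convexity \cite{alvim}. Transformations of the observation that lose nothing under any loss function are characterized in \cite{glw}.

We take the row-maximum formula from this literature and apply it to the MPE. Jiang points to the exchange of maximization and averaging as the common source of the results \cite[Section~2.6]{jiang}, but carries it out with conditional probabilities. That requires mixing weights, conditional expectations and repeated attention to null histories. With joint probabilities, forgetting an observation is just adding rows, and the five theorems reduce to two displayed lines and a comparison of endpoints. Our contribution is this reduction, and we claim no novelty for the formula or for the two inequalities. No cited result is used in any proof.

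Section~\ref{sec:def} gives the definitions and the formula. Section~\ref{sec:main} states the five theorems as one and proves it. Section~\ref{sec:context} recovers the remaining results of \cite{jiang} and compares the proof with the alternatives. Section~\ref{sec:length}, which the main proof does not need, identifies the minimal memory length and proves a converse.

\section{DEFINITION AND EXPANSION OF THE MPE}\label{sec:def}

This section recalls the quantities of \cite{jiang} and expresses them through joint probabilities. Let $\{X_j\}_{j\ge1}$ be a process with values in a nonempty finite set $\A$, and fix $n\ge1$. We assume neither stationarity nor positivity of any probability.

\subsection{Histories and Prediction Accuracies}

Write $X_i^j=(X_i,\dots,X_j)$. This is the empty word when $i>j$, and conditioning on it has no effect. Juxtaposition of words denotes concatenation.

\begin{definition}[MPE and minimal memory length]
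For $0\le k\le n$, the expected optimal accuracy with memory length $k$ is
\[
V_k:=\EE\Bigl[\max_{a\in\A}\PP(X_{n+1}=a\mid X_{n-k+1}^n)\Bigr].
\]
The \textbf{static accuracy} is $U_n:=\max_a\PP(X_{n+1}=a)=V_0$. The \textbf{finite-history MPE}, the \textbf{MPE} and the \textbf{minimal memory length} are, respectively,
\[
\D_{n,k}:=V_k-U_n,\qquad \D_n:=V_n-U_n,\qquad L_n:=\min\{k:\D_{n,k}=\D_n\}.
\]
\end{definition}

\begin{definition}[Markov chain of order $m$]
The process is an \textbf{$m$-th order Markov chain} if, at every time $j\ge m$,
\begin{equation}\label{eq:markov}
\PP(X_{j+1}=a\mid X_1^j)=\PP(X_{j+1}=a\mid X_{j-m+1}^j)\quad\text{a.s., for all }a\in\A.
\end{equation}
\end{definition}

\subsection{Expansion in Joint Probabilities}

For $0\le k\le n$, a word $h\in\A^k$ and a state $a\in\A$, put
\[
p(h,a):=\PP(X_{n-k+1}^n=h,\ X_{n+1}=a).
\]
We call $p(h,\cdot)$ the \emph{row} of $h$. Write the expectation $V_k$ as a sum over $h$, and move the non-negative factor $\PP(X_{n-k+1}^n=h)$ inside the maximum. This gives
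\begin{equation}\label{eq:rows}
V_k=\sum_{h\in\A^k}\max_{a}p(h,a).
\end{equation}
A history of probability zero contributes zero to both sides.

\section{MAIN PROPERTIES OF THE MPE}\label{sec:main}

With \eqref{eq:rows} in hand, we prove the main theorem and then read off its degenerate cases.

\subsection{Monotonicity, Sharp Upper Bound and Saturation}

Part (i) below contains Theorems~3.1 and~5.1 of \cite{jiang}. Part (ii) contains Proposition~3.1 and Theorem~3.2 of that paper, and part (iii) contains its Theorems~5.2 and~5.3.

\begin{theorem}[Jiang]\label{thm:main}
For every $n\ge1$ the following hold.
\begin{enumerate}
\item[(i)] $0=\D_{n,0}\le\D_{n,1}\le\dots\le\D_{n,n}=\D_n$.
\item[(ii)] $\D_n\le1-U_n$, with equality if and only if $X_{n+1}=f(X_1^n)$ almost surely for some $f:\A^n\to\A$.
\item[(iii)] For an $m$-th order Markov chain with $m\le n$, we have $\D_{n,k}=\D_{n,m}=\D_n$ whenever $m\le k\le n$. In particular, $L_n\le m$.
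\end{enumerate}
\end{theorem}

\begin{proof}
Since $\D_{n,k}=V_k-V_0$, it suffices to work with the numbers $V_k$.

\medskip\noindent\textbf{Step 1: Monotonicity.}
For $k<n$, summing over the value $x$ of $X_{n-k}$ gives $p(h,a)=\sum_xp(xh,a)$ for $h\in\A^k$. Hence
\[
V_k=\sum_{h\in\A^k}\max_a\sum_xp(xh,a)\le\sum_{h\in\A^k}\sum_x\max_ap(xh,a)=V_{k+1}.
\]

\noindent\textbf{Step 2: Sharp upper bound.}
The entries are non-negative, so
\[
V_n=\sum_{h\in\A^n}\max_ap(h,a)\le\sum_{h\in\A^n}\sum_ap(h,a)=1.
\]
Equality holds exactly when each row $p(h,\cdot)$ vanishes outside a single state $f(h)$, that is, when $\PP(X_{n+1}\ne f(X_1^n))=0$ for some $f$.

\medskip\noindent\textbf{Step 3: Saturation.}
In \eqref{eq:markov} with $j=n$, take the maximum over $a$ and then the expectation. This gives $V_m=V_n$, so Step~1 forces $V_m=V_{m+1}=\dots=V_n$.
\end{proof}

\subsection{Degenerate Cases}

Step~3 uses \eqref{eq:markov} only at time $n$, and it is valid for $m=0$. It therefore covers independence too. The next statement contains Corollaries~3.1 and~3.2 of \cite{jiang}, and the parts of Proposition~5.1 there that go beyond the definition of $L_n$.

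\begin{corollary}[Constant and vanishing MPE]\label{cor:deg}
We have $\D_{n,k}=\D_n$ for $L_n\le k\le n$. If $X_{n+1}$ is independent of $X_1^n$, or if $U_n=1$, then $\D_n=0$ and $L_n=0$.
\end{corollary}

\begin{proof}
The first claim follows from $V_n=V_{L_n}\le V_k\le V_n$. Independence gives $V_0=V_n$ by Step~3 with $m=0$. If $U_n=1$, then $1=V_0\le V_n\le1$.
\end{proof}

\section{FURTHER CONSEQUENCES AND DECISION-THEORETIC CONTEXT}\label{sec:context}

We now recover Propositions~4.1--4.3 of \cite{jiang}, and then compare the argument with other routes to Theorem~\ref{thm:main}.

\subsection{The Normalized MPE and a Lower Bound}

The \textbf{normalized MPE} is $\Deff_n:=\D_n/(1-U_n)$ if $U_n<1$, and $\Deff_n:=0$ if $U_n=1$.

\begin{corollary}[Range of the normalized MPE]
We have $0\le\Deff_n\le1$, and $\Deff_n=0$ in both degenerate cases of Corollary~\ref{cor:deg}. If $U_n<1$, then $\Deff_n=1$ if and only if $X_{n+1}$ is almost surely a function of $X_1^n$.
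\end{corollary}

\begin{proof}
For $U_n=1$ this holds by definition. Otherwise divide by $1-U_n$ in Theorem~\ref{thm:main}(i), (ii) and Corollary~\ref{cor:deg}.
\end{proof}

The lower bound comes from forgetting the newest observation in place of the oldest.

\begin{proposition}[Lower bound]
$\D_n\ge\EE\bigl[\max_a\PP(X_{n+1}=a\mid X_1^{n-1})\bigr]-U_n$.
\end{proposition}

\begin{proof}
Expanded as in \eqref{eq:rows}, the expectation equals
\[
\sum_{h\in\A^{n-1}}\max_a\sum_xp(hx,a)\le\sum_{h\in\A^{n-1}}\sum_x\max_ap(hx,a)=V_n.\qedhere
\]
\end{proof}

\subsection{Relation to Other Proofs}

The only earlier proof of the whole of Theorem~\ref{thm:main} known to us is that of \cite{jiang}. Much shorter proofs can be assembled from standard tools, so we compare with those as well.

\paragraph{The original proof.}
In \cite{jiang}, non-negativity, monotonicity and the lower bound have three separate proofs. The last two pass through almost-sure inequalities between conditional expectations. The two directions of the sharpness condition are also proved separately, each with cases for null histories. Saturation is obtained by using conditional independence to identify the conditional law for every window of length at least $m$. Here one calculation gives the three inequalities, sharpness is a single equivalence, and the intermediate conditional laws are never needed.

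\paragraph{Optimal decision rules.}
One may first prove that $V_k=\max_g\PP(X_{n+1}=g(X_{n-k+1}^n))$, which is the optimality of the Bayes rule (see \cite[Chapter~2]{dgl}), and then note that the classes of rules $g$ increase with $k$. On a finite alphabet, proving that identity amounts to deriving \eqref{eq:rows}, bounding the success probability of every rule, and constructing a rule that attains the bound. Our argument proceeds directly from \eqref{eq:rows}.

\paragraph{Convexity.}
One may show by the tower property that the conditional laws form a martingale in $k$, and apply the conditional Jensen inequality to the maximum function. The role of convexity is examined in \cite{alvim}. Because the maximum is also homogeneous, the weights in Jensen's inequality cancel against the denominators of the conditional laws. Formula \eqref{eq:rows} makes this cancellation at the outset, so neither tool is required.

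\paragraph{Channels in cascade.}
Part (i) also follows from the data-processing inequality of \cite{es}. Step~1 is the calculation behind that inequality when the second channel deletes a letter, in which case no channel matrices need be introduced. We do not improve on that classical calculation itself. The saving over \cite{jiang} is large, while the saving over the standard routes is modest and consists of the auxiliary results and objects named above.

\section{MINIMAL MEMORY LENGTH AND ATTAINABLE VALUES}\label{sec:length}

Theorem~\ref{thm:main} leaves open what determines $L_n$, and whether the numbers $V_k$ satisfy further restrictions. The table $p$ answers both questions.

\subsection{Characterization of the Minimal Memory Length}

Adding rows loses nothing exactly when they attain their maxima at a common state. For $k=0$, the following criterion is the familiar condition for the coefficient $\lambda$ of \cite{gk} to vanish.

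\begin{proposition}[Common maximizer criterion]
Let $0\le k\le n$. Then $L_n\le k$ if and only if, for each $h\in\A^k$, some state maximizes all the rows $p(uh,\cdot)$, $u\in\A^{n-k}$, simultaneously.
\end{proposition}

\begin{proof}
By monotonicity, $L_n\le k$ is equivalent to $V_k=V_n$. From \eqref{eq:rows} and $p(h,a)=\sum_up(uh,a)$,
\[
V_n-V_k=\sum_{h\in\A^k}\ \min_a\sum_{u\in\A^{n-k}}\Bigl(\max_bp(uh,b)-p(uh,a)\Bigr).
\]
Every bracket is non-negative. The total is therefore zero exactly when, for each $h$, some $a$ makes all the corresponding brackets zero.
\end{proof}

\subsection{A Converse to the Monotonicity Chain}

We always have $V_0\ge1/|\A|$. Apart from this, Theorem~\ref{thm:main} lists every restriction on the values $V_0,\dots,V_n$.

\begin{proposition}[Every admissible sequence occurs]\label{prop:converse}
Let $q=|\A|\ge2$ and $1/q\le v_0\le\dots\le v_n\le1$. There is an $\A$-valued process with $V_k=v_k$ for $0\le k\le n$. If $1\le m\le n$ and $v_m=v_n$, it can be taken to be an $m$-th order Markov chain.
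\end{proposition}

\begin{proof}
Fix $a_0\in\A$. Let $T$ be uniform on $[0,1]$, and let $B$ be uniform on $\A\setminus\{a_0\}$ and independent of $T$. For $1\le i\le n$ set
\[
X_{n-i+1}=\begin{cases}B,&v_0<T\le v_i,\\ a_0,&\text{otherwise,}\end{cases}
\qquad
X_{n+1}=\begin{cases}B,&T>v_0,\\ a_0,&\text{otherwise,}\end{cases}
\]
and let $X_j=a_0$ for $j>n+1$.

\medskip\noindent\textbf{Step 1: The accuracies.}
The window $X_{n-k+1}^n$ contains a letter other than $a_0$ exactly when $v_0<T\le v_k$, and that letter then equals $X_{n+1}$. The rows of such words therefore contribute $v_k-v_0$ to \eqref{eq:rows}. The one remaining row has entry $v_0$ at $a_0$, and each of its other entries is $(1-v_k)/(q-1)\le1/q\le v_0$. Hence $V_k=v_k$.

\medskip\noindent\textbf{Step 2: The Markov property.}
If $v_m=v_n$, then $X_1=\dots=X_{n-m+1}$. For $m\le j\le n$, the block $X_{j-m+1}^j$ thus determines $X_1^j$, which gives \eqref{eq:markov}. For $j>n$, \eqref{eq:markov} holds because $X_{j+1}$ is constant.
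\end{proof}

\begin{remark}[On the bound $L_n\le m$]
By Proposition~\ref{prop:converse}, when $|\A|\ge2$ and $1\le m\le n$, each of $0,1,\dots,m$ is the value of $L_n$ for some $m$-th order Markov chain. As in \cite{jiang}, this term does not require the chain to be time-homogeneous or the order $m$ to be minimal.
\end{remark}

\section*{Data Availability Statement}
This note uses no data.

\end{document}
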